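# Learning One Horn Clause Is Harder Than the Halting Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Given ground background facts and ground examples, is there one Horn clause that explains all the positive examples and none of the negative ones? We show that this problem is $\Sigma^0_2$-complete, so it remains undecidable with an oracle for first-order entailment. This holds for generative clauses, with one predicate, one unary function symbol and fixed background knowledge. For clauses with at most $k$ literals, the problem is decidable if $k\le2$ and complete for the $\omega$-c.e. sets for every $k\ge3$. The proof uses ground data to confine a recursive hypothesis between two prescribed clauses. It also refutes the statements of Kietz and Džeroski that implication and learning are decidable for generative clauses.

## 1 Introduction

A learner in Inductive Logic Programming (ILP) has to choose a hypothesis and to determine which examples follow from it. For implication between Horn clauses, the second task is known to be undecidable. Kietz and Džeroski [9] read off the decidability of several learning problems from that of the corresponding deduction problems. We ask whether deduction really accounts for the difficulty: *if all entailment questions were answered for free, could one decide whether a consistent clause exists?*

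**Definition 1 (Single-clause consistency)** *An* instance $(B,E)$ *consists of pairwise disjoint finite sets of ground atoms: background knowledge $B$, positive examples $E^+\neq\emptyset$ and negative examples $E^-$. A Horn clause $H$, over any symbols,* solves *the instance if*

*(I) $B\cup\{H\}$ is satisfiable,*

*(II) $B,H\models e$ for all $e\in E^+$, and*

*(III) $B,H\not\models e$ for all $e\in E^-$.*

*CONS is the set of solvable instances. CONS$_k$ is the set of instances that have a solution with at most $k$ literals, the head included.*

This is the ILP-consistency problem ($\models$, ground facts, ground facts, a Horn clause) of [9]. The answer to our question is no. Table 1 gives the full classification.

| Literals allowed | Consistency problem | Decidable with an entailment oracle? |
|---|---|---|
| at most 2 | decidable | yes |
| at most $k$, for any $k\ge3$ | $\omega$-c.e.-complete | yes |
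| any number | $\Sigma^0_2$-complete | no |

Table 1: Learning one Horn clause under implication

Section 2 fixes the notions of solvability, and section 3 recalls what is known and what has been claimed about implication. Section 4 proves the upper bounds, which are easy. Section 5 proves the lower bounds, which are the main contribution. Related work is discussed in section 6.

## 2 Models of Solvability

### 2.1 Deciding in the Limit

We write c.e. for computably enumerable and $W_j$ for the $j$-th c.e. set. Completeness always refers to computable many-one reductions.

**Definition 2 (Limit decidability)** *A set $A$ is* decidable in the limit *if there is a computable $f(x,t)\in\{0,1\}$, with $f(x,0)=0$, that converges as $t\to\infty$ to the truth value of $x\in A$. It is* $\omega$-c.e. *if $f$ can be chosen so that the number of changes in $f(x,0),f(x,1),\dots$ is bounded by a computable function of $x$. It is $\Sigma^0_2$ if it has the form $\{x\mid\exists y\,\forall z\,R(x,y,z)\}$ with $R$ decidable.*

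We use two standard facts [17]. A set is decidable in the limit iff it is decidable with an oracle for the halting problem, or equivalently for first-order entailment. The set $\{j\mid W_j\text{ is finite}\}$ is $\Sigma^0_2$-complete and is not decidable in the limit. The $\omega$-c.e. sets belong to Ershov's hierarchy [4]. They include all Boolean combinations of c.e. sets.

### 2.2 Least Models

A headless clause either contradicts $B$ or adds no atomic consequences to it, so every solution is definite. For a definite clause $H$, let $M(B,H)$ be the least set of ground atoms that contains $B$ and is closed under $H$. Then $B,H\models e$ iff $e\in M(B,H)$.

A clause $D$ *subsumes* $C$ if $D\theta\subseteq C$ for some substitution $\theta$. In that case, whatever $C$ derives in one step from a set of atoms, $D$ derives too. Hence $M(B,D)$ is closed under $C$ and contains $M(B,C)$.

## 3 Implication and the ILP-problem

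The boundary for deduction lies between two and three literals.

**Theorem 1 (Schmidt-Schauß [16])** *It is decidable whether a ground atom follows from finitely many ground facts and one Horn clause with at most two literals.*

**Theorem 2 (Marcinkowski and Pacholski [12])** *The same problem is undecidable for three literals.*

Corollary 3 of [9] concludes from theorem 2 that learning a three-literal clause is undecidable. No reduction is given, and one is needed, because the learner is not obliged to choose a clause whose consequences are hard to compute. For instance, if $E^+=\{e\}$, then the fact $e$ is a solution. Theorem 6 below supplies a proof.

A clause is *generative* if all variables of its head occur in its body. Theorem 8 and corollary 9 of [9] state that deduction and learning, respectively, are decidable for one generative clause. The justification offered is that derivations then need no terms more complex than those given. Theorems 7 and 5 below show that both statements are false.

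## 4 Positive Results

**Theorem 3** *CONS is $\Sigma^0_2$. CONS$_k$ is $\omega$-c.e., even when $k$ is part of the input, and it is decidable for $k\le2$.*

**Proof:** Let $\alpha(H)$ say that $E^+\subseteq M(B,H)$, and let $\beta(H)$ say that $E^-\cap M(B,H)\ne\emptyset$. Both conditions are c.e., and $H$ is a solution iff $\alpha(H)\wedge\neg\beta(H)$. Thus CONS is $\Sigma^0_2$.

The head of a solution has a positive example as an instance. A solution must also derive something from $B$ in one step, so each of its body literals has an instance in $B$. For given $k$ this leaves, up to renaming, a computable finite list of candidates. At time $t$, guess "yes" if for some candidate $\alpha$ has been confirmed within $t$ steps and $\beta$ has not. The guesses converge correctly, with at most two changes per candidate. For $k\le2$, theorem 1 decides $\alpha$ and $\beta$. □

The claim about generative clauses can be repaired by a stronger restriction, of the kind used by Khardon [8]. Call a clause *strongly generative* if every argument of its head occurs as a subterm in its body. The next proof uses a familiar finiteness argument (compare [14]).

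**Theorem 4** *It is decidable whether an instance has a strongly generative solution.*

**Proof:** A strongly generative clause $H$ derives only atoms whose arguments are subterms of $B$, so $M(B,H)$ is finite and computable. Suppose $H$ is a solution, and list $M(B,H)\setminus B$ as $a_1,\dots,a_t$ in order of derivation. Then $H$ subsumes each clause $a_i\leftarrow B,a_1,\dots,a_{i-1}$. It therefore subsumes their least general generalization $G$, which is computable [15].

The clause $G$ is an instance of $H$ with additional body literals, so it is strongly generative. It derives $a_1,\dots,a_t$ in turn, and $M(B,G)\subseteq M(B,H)$. Hence $G$ is a solution. There are finitely many possible lists $a_1,\dots,a_t$, and we can try them all. □

## 5 Negative Results

All instances in the next three theorems use one predicate $p$, one unary function symbol $s$, and constants.

**Theorem 5** *CONS is $\Sigma^0_2$-complete. Hardness holds with the background knowledge and all but two of the examples fixed, whether or not solutions are required to be generative.*

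**Theorem 6** *For every $k\ge3$, CONS$_k$ is complete for the $\omega$-c.e. sets, whether or not solutions are required to be generative.*

**Theorem 7** *There are a generative clause $T$ with three literals and a finite set $B$ of ground facts such that $M(B,T)$ is undecidable.*

The proofs share one construction. We first show how examples can force the hypothesis to lie between two clauses $T$ and $L$. We then choose $T$ and $L$ so that every clause between them runs a counter machine. The learner's remaining freedom is to block certain transitions, called gates. A longer clause can block more gates, and this supplies the existential quantifier of a $\Sigma^0_2$ statement.

### 5.1 Enforcing a Hypothesis Language by Examples

Call two variables of a clause *adjacent* if they occur in a common body literal. A clause is *connected* if it is generative, each body literal contains a variable, and the adjacency graph on its variables is connected. To *freeze* variables is to replace them by distinct new constants.

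**Definition 3 (Frame)** *A* frame *is a pair $(T,L)$ of definite clauses over $p$, with the same head $h$, such that $T$ subsumes $L$ and the following hold.*

- *(F1) The head $h$ has at least two arguments. Each has the form $X$ or $s(X)$, and no variable occurs twice in $h$. All arguments of body literals are variables.*
- *(F2) Each variable of $T$ that is not in $h$ occurs only once in $T$.*
- *(F3) Each body literal of $T$ has a variable of $h$ in some position where $h$ has $s$.*
- *(F4) If $\sigma$ freezes the variables of $L$, then $M(L_{body}\sigma,T)=L_{body}\sigma\cup\{h\sigma\}$.*

*A clause $H$ is* in the frame *if it is connected, has head $h$, is subsumed by $T$, and subsumes $L$.*

By (F4) the body of $T$ is nonempty, so by (F3) $s$ occurs in $h$.

**Lemma 1** *From a frame one can compute facts $B^*$ and examples $E^*$, using only new constants, with the following properties. Let $(B_0,E_0)$ be any instance over $p$, $s$ and other constants, and put $(B,E)=(B_0\cup B^*,E_0\cup E^*)$.*

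*(a) Every clause in the frame that solves $(B_0,E_0)$ solves $(B,E)$.*

*(b) If a Horn clause $H$ solves $(B,E)$, then some clause $H'$ in the frame solves $(B_0,E_0)$. Moreover, $M(B_0,H')$ consists of the atoms of $M(B,H)$ that contain no new constant.*

**Proof:** We divide the data into *worlds* with pairwise disjoint sets of constants. World 0 is $(B_0,E_0)$. The others are as follows.

- For $i=1,2$, let $\sigma_i$ freeze the variables of $L$. World $i$ has the facts $B_i=L_{body}\sigma_i$ and the positive example $e_i=h\sigma_i$.
- For each body literal $\ell$ of $T$, let $\tau_\ell$ freeze the variables of $h$, and take one more constant $*_\ell$. The facts $B_\ell$ of world $\ell$ are all $p$-atoms whose arguments are among these constants, except the instances of $\ell\tau_\ell$.

There are three kinds of negative examples:

- (N1) the *hybrids*, that is, the atoms other than $e_1,e_2$ that agree in each position with $e_1$ or with $e_2$;
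- (N2) the $p$-atoms outside $B_1\cup\{e_1\}$ whose arguments all have the form $c$ or $s(c)$, with $c$ a constant of world 1;
- (N3) the atoms $h\tau_\ell$.

*Separation.* Suppose $H$ is connected and its head arguments have the form $X$ or $s(X)$. We claim that
$$M(B,H)=\bigcup_w M(B_w,H),\tag{1}$$
and that $M(B_w,H)$ contains only constants of world $w$. Consider a step that maps each body literal to an atom lying within one world. Literals that share a variable are mapped to the same world. By connectedness all literals are, and the derived atom lies in that world too. The claim follows by induction on derivations.

*Part (a).* Let $H$ be in the frame and solve $(B_0,E_0)$. By (1), it derives no hybrid and still classifies $E_0$ correctly. For $i=1,2$, (F4) gives
$$e_i\in M(B_i,L)\subseteq M(B_i,H)\subseteq M(B_i,T)=B_i\cup\{e_i\}.$$
This settles $e_1$, $e_2$ and (N2).

For $T$ to derive $h\tau_\ell$ from $B_\ell$, some instance of $\ell\tau_\ell$ must belong to $M(B_\ell,T)$. No such instance is in $B_\ell$. None can be derived either, since by (F3) it has a constant in a position where every derived atom has $s$. As $M(B_\ell,H)\subseteq M(B_\ell,T)$, this settles (N3).

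*Part (b).* Let $H$ solve $(B,E)$, and let $h'$ be its head. We proceed in three steps.

*Step 1: $H$ can be made connected.* There are ground substitutions $\theta_1,\theta_2$ that map the body of $H$ into $M(B,H)$ and satisfy $h'\theta_i=e_i$. Since $e_1$ and $e_2$ share no constant, each argument of $h'$ has the form $X$ or $s(X)$. Since the arguments of $e_1$ contain distinct constants, no variable occurs twice in $h'$.

Let $K$ be the component of the first head variable in the adjacency graph. The substitution that equals $\theta_1$ on $K$ and $\theta_2$ elsewhere maps the body into $M(B,H)$. If some head variable were outside $K$, this would derive a hybrid. So all head variables are in $K$. There are at least two of them, so they all occur in the body.

Delete the body literals that have no variable in $K$, and call the result $H'$. Since $H$ derives something, some substitution maps its whole body into $B$. The deleted literals share no variable with the rest of the clause, so they can always be satisfied by that substitution. Thus $M(B,H')=M(B,H)$. The clause $H'$ is connected, and (1) applies to it.

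*Step 2: $H'$ subsumes $L$.* By (1), $e_i\in M(B_i,H')\setminus B_i$. So for $i=1,2$, some substitution $\eta_i$ maps the body of $H'$ into $B_i$ and its head outside $B_i$. The atoms in $B_1$ and $B_2$ have only constants as arguments, and the two sets share no constant. Hence all arguments in the body of $H'$ are variables, and $\eta_1$ maps them to constants. By (N2), $h'\eta_1=e_1$.

It follows that $h'$ has $s$ in exactly the same positions as $h$. After renaming, $h'=h$. Applying $\eta_1$ and then undoing $\sigma_1$ shows that $H'$ subsumes $L$.

*Step 3: $T$ subsumes $H'$.* Fix a body literal $\ell$ of $T$. Extend $\tau_\ell$ to $H'$ by sending all other variables to $*_\ell$. By (N3), this does not map the body of $H'$ into $B_\ell$. So some body literal is mapped to an instance of $\ell\tau_\ell$. That literal agrees with $\ell$ in every position where $\ell$ has a head variable. By (F2), the other variables of $T$ can be substituted independently of one another. Thus $T$ subsumes $H'$.

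So $H'$ is in the frame, and the remaining assertions follow from (1). □

### 5.2 Counter Machines in One Clause

We identify a number $n$ with the term $s^n(0)$. *States* are constants other than $0$, and one of them is $idle$. Fix $d\ge3$ and $r\ge0$.

**Definition 4 (Rotating machine)** *A* configuration *is a tuple $(q,x_1,\dots,x_d)$ of a state and $d$ numbers. An* entry *is a tuple $u=(q,x,q',y,g_0,\dots,g_r)$, where $x,y$ are numbers and the other components are states. It takes*
$$(q,x,x_2,\dots,x_d)\quad\text{to}\quad(q',x_2,\dots,x_d,y).$$
*Its* label *is $(g_0,\dots,g_r)$. If every $g_i$ is $idle$, the entry is* ordinary, *and we write it as $(q,x,q',y)$. The entry $u^+$ results from $u$ by adding 1 to both $x$ and $y$.*

*A* machine *consists of an initial configuration $c_0$ and finite sets $S,F$ of entries, where $S$ contains $\iota=(idle,0,idle,0)$. Let $S^*$ be the closure of $S$ under $u\mapsto u^+$. The machine may move by any entry of its* table $\Delta=S^*\cup F$.

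Ordinary entries suffice to simulate a nondeterministic machine with $d$ counters. Replace an instruction on counter $i$ by a chain of $d$ entries through new states. The $i$-th entry of the chain has the form

- $(q,0,q',1)\in S$ for an increment,
- $(q,1,q',0)\in S$ for a decrement of a nonzero counter, or
- $(q,0,q',0)\in F$ for a test that the counter is zero.

The other entries of the chain have the form $(q,0,q',0)\in S$. After $d$ rotations, the counters are back in their places.

We encode a machine by atoms $p(c;u;v;w)$ with four blocks of arguments. The first block is a configuration. The second is an entry available for use. The third is an entry under construction, which lets the clause generate its own infinite table. The fourth is a pair, needed only for (F2).

Let $\bar U,\bar V$ be tuples of $r+5$ variables, and let $\bar V^+=(V_1,s(V_2),V_3,s(V_4),V_5,\dots,V_{r+5})$. Each underscore stands for the appropriate number of variables that occur nowhere else. The clause $T$ is
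$$\begin{aligned}
p(Q',X_2,\dots,X_d,Y;\ \bar U;\ \bar V^+;\ Q,X_1)\ \leftarrow\ 
&p(Q,X_1,\dots,X_d;\ \_\,;\ \bar U;\ \_),\\
&p(\_\,;\ Q,X_1,Q',Y,G_0,\dots,G_r;\ \bar V;\ \_).
\end{aligned}$$
Suppose $a=p(c;u;v;w)$ and $b=p(c';u';v';w')$, and the entry $u'=(q,x,\dots)$ takes $c$ to $c''$. Then $T$ derives from $a$ and $b$ the atom
$$a*b=p(c'';\ v;\ (v')^+;\ q,x).$$
On atoms of this form, these are the only inferences that $T$ makes.

**Definition 5 (The two frames)**

*In the* path frame, *$r=0$. Put $\lambda(Z,Z')=p(\_\,;\ G_0,Z,G_0,Z',\_\,;\ \_\,;\ \_)$. The clause $L$ is $T$ with the additional body literal $\lambda(X_1,X_1)$. We put $H_0=T$. For $n\ge1$, $H_n$ is $T$ with the additional body literals*
$$\lambda(X_1,Z_1),\ \lambda(Z_1,Z_2),\ \dots,\ \lambda(Z_{n-1},Z_n).$$

*In the* label frame, *$r$ is arbitrary. The clause $L$ is $T$ with every $G_i$ replaced by $G_0$. For $0\le n\le r$, $H_n$ is $T$ with $G_n$ replaced by $G_0$.*

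**Lemma 2** *Both pairs $(T,L)$ are frames, and each $H_n$ is in the respective frame.*

**Proof:** (F1), (F2) and the connectedness of $H_n$ hold by inspection. Clearly $T$ subsumes $H_n$. To see that $H_n$ subsumes $L$, map all the added literals onto $\lambda(X_1,X_1)$ in the path frame, and map all $G_i$ to $G_0$ in the label frame. For (F3), the head has $s(V_2)$ in the position where the body literals have $U_2$ and $V_2$.

For (F4), consider the atoms of $L_{body}\sigma\cup\{h\sigma\}$. An application of $T$ needs an atom whose first block begins with the same constant as the second block of some atom. Apart from frozen underscores, which occur once each, first blocks begin with $Q\sigma$ or $Q'\sigma$. Second blocks begin with $Q\sigma$, $U_1\sigma$ or $G_0\sigma$. The only match is on $Q\sigma$. It pairs the first two body literals of $L\sigma$, and it yields $h\sigma$. □

Let $c_*=(idle,0,\dots,0)$. The *encoding* $B_0$ of a machine consists of the facts
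$$\begin{aligned}
b_v&=p(c_*;\ \iota;\ v;\ idle,0)&&(v\in S),\\
f_u&=p(c_*;\ u;\ \iota;\ idle,0)&&(u\in F),
\end{aligned}$$
together with $p(c_0;\iota;\iota;idle,0)$. A configuration *occurs* in a set of atoms if it is the first block of one of them.

**Lemma 3** *Let $H$ be in either frame, and let $M=M(B_0,H)$.*

*(a) Every configuration occurring in $M$ is reached from $c_0$ or $c_*$ by a run whose configurations all occur in $M$.*

*(b) The second blocks of the atoms of $M$ are exactly the entries of $\Delta$.*

*(c) If $a,b\in M$, the second block of $b$ is ordinary, and $a*b$ is defined, then $a*b\in M$. In particular, the configurations occurring in $M$ are closed under the ordinary entries of $\Delta$.*

**Proof:** Since $T$ subsumes $H$, each derived atom has the form $a*b$ for earlier atoms $a,b$. By induction, all third blocks are in $S^*$, all second blocks are in $\Delta$, and (a) holds.

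Since $H$ subsumes $L$, the set $M$ is closed under $L$. Suppose $a*b$ is defined, with $a,b\in M$, and the second block of $b$ is an ordinary entry $(q,x,q',y)$. In the label frame, $L$ derives $a*b$. In the path frame, it does so provided that $(idle,x,idle,x)$ is the second block of some atom of $M$. For $x=0$, the fact $b_\iota$ meets this proviso.

Extend the notation $b_v$ to all $v\in S^*$. The inferences
$$b_\iota*b_v=b_{v^+},\qquad b_v*b_\iota=p(c_*;\ v;\ \iota^+;\ idle,0)$$
both use the entry $\iota$, for which $x=0$. The first shows that $b_v\in M$ for every $v\in S^*$. The second then puts $v$ in a second block. Together with the facts $f_u$, this proves (b). The proviso now holds for all $x$, which proves (c). □

### 5.3 Gates

Let $Pos(j,m)$ and $Neg(j,m)$ be c.e. relations. Write
$$o(j,m)=(open,j,0,\dots,0,m).$$
Counter machines can semi-decide any c.e. relation [13], and they can copy and clear counters. So, for large enough $d$, we can build the following two parts from ordinary entries. They have disjoint sets of states, which exclude $idle$ and a further state $down$.

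- The first part starts in $c_0$. The configurations in state $shut$ that it reaches are exactly $(shut,m,j,0,\dots,0)$, for all $m$ and $j$.
- The second part, started in $o(j,m)$, can reach $(good,0,0,j,0,\dots,0)$ iff $Pos(j,m)$. It can reach $(bad,0,0,j,0,\dots,0)$ iff $Neg(j,m)$. It reaches no other configuration in these two states. None of its entries enters $open$ or leaves $good$ or $bad$.

Add $\iota$ and $(down,1,down,0)$ to $S$. Add $(good,0,good,0)$ and $(bad,0,bad,0)$ to $F$. Finally, join the two parts by *gates*
$$\gamma_m=(shut,m,open,m,g_0,\dots,g_r).$$
Note that $\gamma_m$ takes $(shut,m,j,0,\dots,0)$ to $o(j,m)$. The gates depend on the frame.

- For the path frame, put $(shut,0,open,0,down)$ in $S$. Then $\Delta$ contains a gate $\gamma_m$, labelled $down$, for every $m$.
- For the label frame, put $\gamma_0,\dots,\gamma_r$ in $F$. The label of $\gamma_m$ has $g_i=idle$ for $i\le m$ and $g_i=down$ for $i>m$.

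Let $B_0$ encode this machine, and put
$$\begin{aligned}
good_j&=p(good,j,0,\dots,0;\ \iota^+;\ \iota^+;\ good,0),\\
bad_j&=p(bad,j,0,\dots,0;\ \iota^+;\ \iota^+;\ bad,0).
\end{aligned}$$
We say that $H$ *opens* $(j,m)$ if $o(j,m)$ occurs in $M(B_0,H)$.

**Lemma 4** *Let $H$ be in the frame.*

*(a) $good_j\in M(B_0,H)$ iff $H$ opens some $(j,m)$ with $Pos(j,m)$. The same holds for $bad_j$ and $Neg$.*

*(b) $H_n$ opens $(j,m)$ iff $\gamma_m\in\Delta$ and $m\ge n$.*

**Proof:** For (a) we treat $good_j$. The argument for $bad_j$ is the same.

*The **if** direction.* By lemma 3(c), some atom $a$ of the model has first block $(good,0,0,j,0,\dots,0)$. Let $u=(good,0,good,0)$. Then $(a*f_u)*f_u=good_j$, and this atom is in the model by lemma 3(c).

*The **only if** direction.* Take the run to $(good,j,0,\dots,0)$ given by lemma 3(a). It starts at $c_0$, because $c_*$ leads only to itself. It therefore crosses a gate exactly once, reaching some $o(j',m)$, and $H$ opens $(j',m)$. Its first configuration in state $good$ is $(good,0,0,j',0,\dots,0)$, and $Pos(j',m)$ holds. The remaining steps only rotate the counters, so $j'=j$.

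For (b), every configuration $(shut,m,j,0,\dots,0)$ occurs in the model by lemma 3(c). The configuration $o(j,m)$ can be derived only by using $\gamma_m$. By lemma 3(b), this entry is available iff it is in $\Delta$. It remains to see when the extra condition in $H_n$ is met.

In the label frame, the condition is $g_n=g_0$, which holds iff $n\le m$.

In the path frame, $G_0$ is bound to $down$ and $X_1$ to $m$. By lemma 3(b), the available entries from $down$ to $down$ are exactly $(down,x+1,down,x)$ for $x\ge0$. The added literals thus ask for $n$ successive decrements of $m$, which are possible iff $n\le m$. □

Apply lemma 1 to the instance with facts $B_0$, positive example $good_j$ and negative example $bad_j$. Call the resulting instance $I_j$.

**Lemma 5** *Suppose that $Neg(j,m+1)$ always implies $Neg(j,m)$. Then $I_j$ is solvable iff there is a gate $\gamma_m\in\Delta$ with $Pos(j,m)\wedge\neg Neg(j,m)$. In that case $H_m$ is a solution.*

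**Proof:**

*The **if** direction.* By lemma 4(b), $H_m$ opens $(j,m)$, and it opens $(j,m')$ only for $m'\ge m$. For all such $m'$, $Neg(j,m')$ is false. By lemma 4(a), $H_m$ derives $good_j$ and not $bad_j$. It solves $I_j$ by lemma 1(a).

*The **only if** direction.* By lemma 1(b), some clause in the frame derives $good_j$ and not $bad_j$ from $B_0$. By lemma 4(a), it opens some $(j,m)$ with $Pos(j,m)$, and $Neg(j,m)$ must be false. Since $o(j,m)$ is reached, $\gamma_m\in\Delta$. □

### 5.4 The Reductions and Their Consequences

**Proof of theorem 5:** Use the path frame. Let $Pos$ be always true, and let $Neg(j,m)$ say that $W_j$ has an element $\ge m$. By lemma 5, $I_j$ is solvable iff $W_j$ is finite, and then it has a generative solution. Only the examples $good_j$ and $bad_j$ depend on $j$. The upper bound is theorem 3, whose proof applies equally to generative solutions. □

**Proof of theorem 6:** Let $A$ be $\omega$-c.e. Let $c(j)$ be the number of changes made by its approximation on input $j$, with computable bound $b(j)$. Then $j\in A$ iff $c(j)$ is odd. The relations
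$$Pos(j,m)\iff c(j)\ge2m+1,\qquad Neg(j,m)\iff c(j)\ge 2m+2$$
are c.e. Given $j$, build $I_j$ from the label frame with $r=b(j)$. If $j\in A$, lemma 5 gives a generative solution with three literals. If $j\notin A$, it shows that there is no solution of any length. The upper bound is again theorem 3. □

**Proof of theorem 7:** Use the path frame. Let $Pos(j,m)$ say that the $j$-th Turing machine halts, and let $Neg$ be empty. The clause $T=H_0$ opens every pair. By lemma 4, $good_j\in M(B_0,T)$ iff the $j$-th machine halts. □

In the following corollaries, $I_j$ denotes the instances from the proof of theorem 5, and $B$ their common background knowledge.

**Corollary 8** *No total function of $j$ that is computable with an entailment oracle bounds the number of literals in a shortest solution of each solvable $I_j$.*

**Proof:** With such a bound and theorem 3, the oracle would decide whether $W_j$ is finite. □

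The learner is no better off if it is promised that a solution exists. Recall that identification in the limit [5] is *consistent* if every conjecture agrees with all examples seen so far [9, definition 2].

**Corollary 9** *No algorithm finds a solution of every solvable $I_j$, even if it may diverge on the unsolvable ones. Consequently, single generative clauses over $B$ are not consistently identifiable in the limit.*

**Proof:** Suppose we are given a solution $H$ of $I_j$. Enumerate $M(B,H)$ until an atom appears that has no new constant and whose first block is $o(j,m)$ for some $m$. By lemmas 1(b) and 4(a), this happens, and $Neg(j,m)$ is false. So we have computed an upper bound on $W_j$.

Now let $W_j$ contain just the halting time of a given Turing machine, and be empty if that machine does not halt. Then $I_j$ is solvable, and a bound on $W_j$ decides whether the machine halts. This proves the first assertion.

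The examples of a solvable $I_j$ can be taken as the beginning of a complete presentation of some $M(B,H_m)$. After reading them, a consistent learner would output a solution. □

**Corollary 10** *For every fixed $c\ge1$, consistency for programs of at most $c$ Horn clauses is $\Sigma^0_2$-complete.*

**Proof:** Add $c-1$ new propositional atoms to $I_j$ as positive examples. If $H_m$ solves $I_j$, then $H_m$ together with these atoms solves the new instance. Conversely, a solution of the new instance has one clause for each new atom, and so exactly one clause for $p$. All the new atoms are derived, so deleting them from the body of that clause does not change the derivable $p$-atoms. The resulting clause solves $I_j$. The upper bound is proved as in theorem 3. □

## 6 Discussion

Learning a clause under implication involves two sources of unsolvability. Deduction explains the difficulty as long as the length of the clause is bounded. Without a bound, the choice of the clause adds a further quantifier. Under subsumption this does not happen, because the least general generalization of the positive examples is the only candidate that needs testing [15]. In our instances, the increasingly specific clauses $H_0,H_1,\dots$ all explain the same positive examples, and even an entailment oracle cannot tell how far along this chain to look. Replacing each example $e$ by $e\leftarrow B$ transfers theorems 5 and 6 to ground clauses as examples, with no background knowledge.

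The closest earlier results concern deduction. Marcinkowski and Pacholski [12] proved theorem 2, and Marcinkowski [11] gave a fixed Horn clause that implies an undecidable set of Horn clauses. Theorem 7 obtains undecidability for a generative three-literal clause with a function-free body, no repeated head variable, and one unary function symbol. On the learning side, Plotkin [15] showed that the search for a simplest consistent hypothesis in full clausal logic is unsolvable in general. Kim [10] showed that program synthesis is $\Sigma^0_3$-complete, but only $\Sigma^0_1$-complete on finitely many examples. Our problem differs from the latter in that a negative example asserts the absence of a derivation, and no grammar of hypotheses is supplied. We know of no earlier determination of the degree of the single-clause problem.

Exact complexities are known when hypotheses are not applied recursively. Consistency under subsumption with a length bound is $\Sigma^P_2$-complete for function-free Horn clauses [6], and consistency for guarded clauses is NP-complete [3]. The existence of a fitting conjunctive query is coNEXPTIME-complete [18, 2].

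Two ingredients of our proof have precedents. Packing several relations into the arguments of one predicate is the idea of the product construction of Gottlob and Papadimitriou [7] for single-rule Datalog programs. The worlds $B_\ell$ in lemma 1 are simple cases of the homomorphism dualities used to characterize schema mappings and queries by examples [1, 2]. Lemma 1 makes such examples work for a recursive clause, which could otherwise use its own conclusions to evade them.

Some questions remain. In theorem 6 the arity of $p$ grows with $b(j)$. Taking $A$ to be the halting problem and $b=1$ shows that CONS$_3$ is undecidable even with fixed background knowledge, but we have not determined its many-one degree at fixed arity. Our results also do not cover corollaries 5 and 7 of [9], on two binary clauses and on nonground data. Like corollary 3 there, they need a reduction that controls the learner's choice of hypothesis.
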